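\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}

\title{A Short Proof of a Corrected Modular Approximation Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep networks are often cascades of blocks, each of which is a universal approximator. The Modular Approximation Theorem of Wang (2025) asserts that such a cascade can approximate any continuous target with decreasing error, while the target remains exactly recoverable from every layer. We show that the recoverability clause is false, so the theorem cannot be proved as stated. We then prove a corrected theorem using only the definition of universality and the triangle inequality. It has the same hypotheses and a stronger approximation clause. It gives recoverability up to any tolerance on the whole domain, and exact recoverability on any prescribed set where the target takes finitely many values. This finiteness condition cannot be weakened. Moreover, for locally Lipschitz modules on a domain with interior, the original statement fails for a generic target. On low-dimensional domains, we recover the entire original conclusion for ReLU modules.
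\end{abstract}

\section{Introduction}

A basic theoretical question about a network architecture is whether it can approximate every continuous function on a compact set. The answer is positive for fully connected networks \cite{cybenko,hornik,leshno}, and there are analogous results for convolutional networks \cite{zhou} and Transformers \cite{yun}. These results concern the final output of one particular architecture.

Wang \cite{wang} proposed to study an arbitrary cascade of universal modules, together with its intermediate outputs. Theorem~1 of that paper has two clauses: the error decreases from layer to layer, and no layer merges two inputs with different target values. The second clause is called Target Recoverability (TR). The argument factors the target through each layer and invokes a density lemma based on Baire's theorem. Later, Wang, Wei and Li \cite{wwl} obtained non-increasing errors in residual networks by noting that a block may be the identity. Their statement includes neither strict decrease nor TR. Zhang, Shen and Xu \cite{zsx} proved layer-wise rates for a specific architecture.

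Two problems affect the argument in \cite{wang}. First, it concludes that two sets of functions intersect because both are dense, although dense sets can be disjoint. Second, its density lemma is false. No other argument can fill these gaps, because the theorem itself has counterexamples. \textbf{This paper therefore does not prove the theorem as stated. It disproves it and proves a sharp correction.}

The idea of our proof is to let the first module approximate a translate of the target, and to let every later module approximate a translation. Padding a network with near-identity layers is folklore, and \cite{wwl} is the closest use of it in this setting. The stability of approximation under composition is also standard \cite[Lemma~2.7]{cai}. Translations add two advantages: they force the actual errors to decrease strictly, and, being isometries, they make even the composition lemma unnecessary.

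Our contributions are the following.
\begin{itemize}
\item We prove the approximation clause for every depth and every decreasing error schedule, together with two forms of recoverability. The proof is a single estimate and uses no factorization, density lemma or category argument (Theorem~\ref{main}).
\item We show that the original statement holds for all universal classes exactly when the target has finite range, and that it fails generically for standard architectures (Theorem~\ref{sharp}). We also give additional hypotheses under which it holds for every target (Theorem~\ref{thin}).
\end{itemize}

\section{Theoretical Analysis of Approximation and Recoverability in Module Networks}

\subsection{Problem Setup}

Throughout, $\X\subset\R^m$ is nonempty and compact, and $f:\X\to\R^m$ is continuous. We write $|\cdot|$ for the Euclidean norm and $\|g\|_K=\sup_{x\in K}|g(x)|$. Each $\cH_i$ is a class of continuous maps $\R^m\to\R^m$. A choice of modules $H_i\in\cH_i$ determines the layer maps and errors
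\[
\phi_i=H_i\circ\cdots\circ H_1,\qquad e_i=\|\phi_i-f\|_\X,\qquad i=1,\dots,N.
\]

\subsection{Key Assumptions and Preliminaries}

\textbf{Assumption (Universal Approximation Property, UAP).} For every nonempty compact $K\subset\R^m$, continuous $g:K\to\R^m$ and $\delta>0$, some $H\in\cH_i$ satisfies $\|H-g\|_K<\delta$.

\medskip\noindent
\textbf{Condition (Target Recoverability, TR).} A map $\phi$ has TR on $S\subseteq\X$ if
\[
\phi(x)=\phi(y)\ \Longrightarrow\ f(x)=f(y)\qquad\text{for all }x,y\in S.
\]
When no set is named, $S=\X$.

\medskip\noindent
Theorem~1 of \cite{wang} asserts that the UAP alone implies the following.

\medskip\noindent
\textbf{Statement (W).} For every $\varepsilon>0$ there are $N\ge1$, modules $H_i\in\cH_i$, and numbers $\varepsilon_1>\dots>\varepsilon_N$ with $\varepsilon_N<\varepsilon$, such that for every $i$ we have $e_i<\varepsilon_i$ and $\phi_i$ has TR.

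\medskip\noindent
\textbf{Counterexample.} Take $\X=[0,1]$ and $f(x)=x$. Let every $\cH_i$ consist of the continuous functions on $\R$ that are constant on some neighborhood of $0$. Flattening a continuous function near $0$ changes it arbitrarily little, so the UAP holds. But every $H_1\in\cH_1$ merges $0$ with some $x\in(0,1]$. Thus TR fails at the first layer, and (W) is false.

\subsection{Main Result}

The corrected theorem assumes nothing beyond the UAP.

\begin{theorem}[Corrected Modular Approximation]\label{main}
Let every $\cH_i$ have the UAP. Fix any depth $N\ge1$, any numbers $\varepsilon_1>\dots>\varepsilon_N>\varepsilon_{N+1}=0$, any $\eta>0$, and any $S\subseteq\X$ such that $f(S)$ is finite. Then there are modules $H_i\in\cH_i$ such that, for $i=1,\dots,N$:
\begin{itemize}
\item[(a)] $\varepsilon_{i+1}<e_i<\varepsilon_i$, and in particular $e_1>\dots>e_N$;
\item[(b)] $\|h_i\circ\phi_i-f\|_\X<\eta$ for some translation $h_i$ of $\R^m$;
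\item[(c)] $\phi_i$ has TR on $S$.
\end{itemize}
\end{theorem}

\noindent\textit{Note:} Taking $\varepsilon_N<\varepsilon$ in (a) gives the whole approximation clause of (W). Read literally, that clause is already met by $N=1$, and it orders only the bounds $\varepsilon_i$. Part (a) holds at every depth and orders the errors themselves. In (c), $S$ can be any finite data set, or all of $\X$ when $f$ has finite range.

\medskip
The next theorem shows that (c) is optimal, and that the failure of (W) is not confined to artificial classes.

\begin{theorem}[Limits of Exact Recoverability]\label{sharp}
\leavevmode
\begin{itemize}
\item[(i)] If $S\subseteq\X$ and $f(S)$ is infinite, then there is a class with the UAP in which no member has TR on $S$. Consequently, (W) holds for all choices of UAP classes if and only if $f(\X)$ is finite.
\item[(ii)] Suppose $\X$ has nonempty interior. For every $f$ in a dense $G_\delta$ subset of $C(\X,\R^m)$, there is $\varepsilon>0$ such that no Lipschitz map $\phi:\X\to\R^m$ with $\|\phi-f\|_\X<\varepsilon$ has TR. For these targets, (W) fails whenever all modules are locally Lipschitz.
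\end{itemize}
\end{theorem}

Part (ii) covers modules of any width and depth built from affine maps, softmax attention, and activations such as ReLU, sigmoid or GELU. Exact TR becomes available again when the inputs occupy fewer than half of the dimensions.

\begin{theorem}[Exact Recoverability on Low-Dimensional Inputs]\label{thin}
Suppose $\X\subseteq\psi(\R^d)$, where $\psi:\R^d\to\R^m$ is locally Lipschitz and $2d<m$. Suppose each $\cH_i$ has the UAP, consists of locally Lipschitz maps, and is closed under adding linear maps. Then the modules in Theorem~\ref{main} can be chosen so that every $\phi_i$ is also injective on $\X$. In particular, (W) holds for every $f$.
\end{theorem}

One-hidden-layer ReLU networks of unrestricted width form such a class, by \cite{leshno} and the identity $t=\mathrm{ReLU}(t)-\mathrm{ReLU}(-t)$.

\subsection{Proof Sketch: Following a Path of Translates}

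Choose vectors $c_i$ whose lengths lie between $\varepsilon_{i+1}$ and $\varepsilon_i$, and consider the path
\[
f+c_1,\quad f+c_2,\quad\dots,\quad f+c_N.
\]
Its errors $|c_i|$ decrease, each term determines $f$, and consecutive terms differ by a translation. We approximate the first term by $H_1$ and each translation by one further module. The $N$ approximation errors simply add, so the network stays as close to the path as we wish. This gives (a), (b) and (c) at once.

Appendix~\ref{A} contains the complete proof. Theorems~\ref{sharp} and~\ref{thin} are proved in Appendices~\ref{B} and~\ref{C}, neither of which is needed for Theorem~\ref{main}.

\subsection{Discussion}

Three points clarify the relation to \cite{wang}.
\begin{itemize}
\item \textbf{The density lemma.} Lemma~2 of \cite{wang} says that maps with TR are dense in $C(\X,\R^m)$. For $f(x)=x$ on $[-1,1]$, TR means injectivity. A continuous $G$ at distance less than $1/2$ from $x\mapsto|x|$ satisfies $G(0)<1/2<G(\pm1)$, so it is not injective. The gap is in Case~1 of that proof, where the perturbation is shown to separate one pair of points but is then used on a neighborhood of the pair.
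\item \textbf{TR as a hypothesis.} Some passages of \cite{wang} treat TR as a prerequisite for approximation. Under that reading, Theorem~\ref{main}(a) gives the conclusion without the prerequisite. Alternatively, one may strengthen the UAP by assuming that the approximant of $g$ can always be chosen to have TR with respect to $g$. Appendix~\ref{A} then proves all of (W): the first module has TR for $f+c_1$, hence for $f$, and each later module has TR for a translation, hence is injective on its input set.
\item \textbf{The role of depth.} In our construction the first module does all the nonlinear work. The existence of a decreasing error path is therefore not, by itself, evidence that depth adds expressive power.
\end{itemize}

\section{Probability Approximation: A Consequence for Classification}

Theorem~\ref{main} also yields a version of the classification result in \cite{wang}, with zero probabilities allowed. Let $p$ be a continuous map from $\X$ to the probability simplex in $\R^n$, where $2\le n\le m+1$. Define $W:\R^m\to\R^n$ by $Wz=(z_1,\dots,z_{n-1},0)$. Under the UAP, for every $N\ge1$ and $\varepsilon>0$ there are modules with
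\[
\|\mathrm{Softmax}\circ W\circ\phi_N-p\|_\X<\varepsilon.
\]

\noindent\textbf{Proof.} Put $q_k=(p_k+\tau)/(1+n\tau)$, with $\tau>0$ so small that $\|q-p\|_\X<\varepsilon/2$. The continuous target
\[
f=\bigl(\log(q_1/q_n),\dots,\log(q_{n-1}/q_n),0,\dots,0\bigr)
\]
satisfies $\mathrm{Softmax}\circ W\circ f=q$. Theorem~\ref{main} gives $\|\phi_N-f\|_\X<\varepsilon/2$. The map $W$ is $1$-Lipschitz. So is Softmax, since its Jacobian $\mathrm{diag}(s)-ss^{\top}$ at output $s$ is symmetric with eigenvalues in $[0,1]$. The triangle inequality finishes the proof. \qed

\section{Conclusion}

Universal modules can follow any decreasing error schedule while keeping the target recoverable to any tolerance, and the triangle inequality suffices to prove it. Exact recoverability, as claimed in \cite{wang}, follows from universality precisely when the target has finite range. For other targets it needs further hypotheses, such as those of Theorem~\ref{thin}.

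\appendix

\section{Constructive Proof of Theorem \ref{main}}\label{A}

Choose $c_i\in\R^m$ with $|c_i|=(\varepsilon_i+\varepsilon_{i+1})/2$. Choose $\delta\in(0,\eta)$ so that $2\delta$ is smaller than every gap $\varepsilon_i-\varepsilon_{i+1}$ and every distance between distinct points of the finite set $f(S)$. We construct modules satisfying
\begin{equation}\label{key}
\|\phi_i-f-c_i\|_\X<i\delta/N\le\delta,\qquad i=1,\dots,N.
\end{equation}

\paragraph{Base Case.} By the UAP, choose $H_1$ at distance less than $\delta/N$ from $f+c_1$ on $\X$.

\paragraph{Inductive Step.} By the UAP, choose $H_i$ at distance less than $\delta/N$ from $T_i(z)=z+c_i-c_{i-1}$ on the compact set $\phi_{i-1}(\X)$. Then \eqref{key} follows from
\[
\phi_i-f-c_i=(H_i-T_i)\circ\phi_{i-1}+(\phi_{i-1}-f-c_{i-1}).
\]

\paragraph{Conclusion.} By \eqref{key}, $e_i$ differs from $|c_i|$ by less than $\delta$, which gives (a). Taking $h_i(z)=z-c_i$ gives (b). If $\phi_i(x)=\phi_i(y)$, then \eqref{key} gives $|f(x)-f(y)|<2\delta$. For $x,y\in S$ this forces $f(x)=f(y)$, which is (c). \qed

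\section{Failure of Target Recoverability}\label{B}

We prove Theorem~\ref{sharp}. Write $B(p,r)$ for a closed ball and $\lambda$ for Lebesgue outer measure. We use the following classical facts.
\begin{itemize}
\item (Tietze) A continuous map from a compact subset of $\R^m$ to $\R^m$ extends continuously to $\R^m$ with the same supremum norm.
\item (Brouwer) A continuous map from a closed ball to itself has a fixed point.
\item (Baire) In a complete metric space, a countable intersection of dense open sets is dense.
\item If $E\subset\R^m$ and $\phi:E\to\R^m$ is $L$-Lipschitz, then $\lambda(\phi(E))\le L^m\lambda(E)$.
\end{itemize}

\noindent\textbf{1. Targets with infinitely many values: proof of (i).}

Choose points $x_k\in S$ with pairwise distinct values $f(x_k)$. After passing to a subsequence, $x_k\to p\in\X$. Let $\cH$ be the class of continuous maps $\R^m\to\R^m$ that are constant near $p$. Each $H\in\cH$ has $H(x_k)=H(x_{k+1})$ for large $k$, so it fails TR on $S$.

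To verify the UAP, let $g$ be continuous on a compact set $K$, and extend it continuously to $\R^m$. For $r>0$ define $s_r(p)=p$ and
\[
s_r(z)=p+\max\Bigl\{0,\,1-\frac{r}{|z-p|}\Bigr\}(z-p)\qquad(z\ne p).
\]
This map is continuous, is constant on $B(p,r)$, and moves each point by at most $r$. Hence $g\circ s_r\in\cH$. By uniform continuity of $g$ on a compact neighborhood of $K$, we have $\|g\circ s_r-g\|_K\to0$ as $r\to0$.

If $f(\X)$ is infinite, taking $S=\X$ and $\cH_i=\cH$ refutes (W). If $f(\X)$ is finite, Theorem~\ref{main} with $S=\X$ proves (W). \qed

\medskip\noindent\textbf{2. Covering a ball is stable under perturbation.}

The following argument is standard. It is used, for example, in the study of generic continuous maps in \cite{bekp}.

\begin{lemma}\label{cover}
Suppose $f$ maps $Q\subseteq\X$ homeomorphically onto a set containing $B(p,2r)$. If $\phi:Q\to\R^m$ is continuous and $\|\phi-f\|_Q\le r$, then $\phi(Q)\supseteq B(p,r)$.
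\end{lemma}

\noindent\textbf{Proof.} Let $g=(f|_Q)^{-1}$ and $y\in B(p,r)$. Since $|z-\phi(g(z))|\le r$, the map $z\mapsto y+z-\phi(g(z))$ sends $B(p,2r)$ into itself. At a fixed point $z$ we have $\phi(g(z))=y$. \qed

\medskip\noindent\textbf{3. An explicit counterexample for Lipschitz modules.}

This step is not needed for (ii), but it exhibits a concrete target in every dimension. Let $u$ be a unit vector and let $\kappa:[0,1]\to[0,1]$ be the Cantor function. On $\X=B(0,2)\cup\{(3+t)u:0\le t\le1\}$, define
\[
f(x)=x\quad\text{on }B(0,2),\qquad f((3+t)u)=\tfrac12\kappa(t)u.
\]
Suppose $\phi$ is Lipschitz, has TR, and satisfies $\|\phi-f\|_\X\le1/2$. The curve $\gamma(t)=\phi((3+t)u)$ lies in $B(0,1)$. By Lemma~\ref{cover}, $\gamma(t)=\phi(x)$ for some $x\in B(0,2)$, and TR forces $x=\frac12\kappa(t)u$. Thus
\[
\gamma(t)=\phi\bigl(\tfrac12\kappa(t)u\bigr).
\]
So the Lipschitz curve $\gamma$ is locally constant outside the Cantor set. Its derivative vanishes almost everywhere, and therefore it is constant. This gives $\phi(0)=\phi(u/2)$, contradicting TR.

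\medskip\noindent\textbf{4. Generic targets: proof of (ii).}

A \emph{cube pair} $(Q,Q')$ consists of two disjoint, closed, axis-parallel cubes in $\X$ with rational vertices and positive volume. There are countably many cube pairs.

\emph{Targets that force an overlap.} Let $V$ be the set of $f\in C(\X,\R^m)$ for which there are a cube pair and $\varepsilon>0$ such that
\begin{equation}\label{overlap}
\lambda\bigl(\phi(Q)\cap\phi(Q')\bigr)>0\quad\text{for every continuous }\phi\text{ with }\|\phi-f\|_\X<\varepsilon.
\end{equation}
This set is open by the triangle inequality. To prove density, fix $g\in C(\X,\R^m)$ and $r>0$. Let $a$ be an interior point of $\X$, put $p=g(a)$, and choose a cube pair near $a$ on which $|g-p|\le r$. On each of the two cubes, let $f$ be an affine bijection onto $p+[-2r,2r]^m$. Extending $f-g$ by Tietze's theorem defines $f$ on $\X$ with $\|f-g\|_\X\le(1+2\sqrt m)r$. If $\phi$ is continuous and $\|\phi-f\|_\X<r$, then both $\phi(Q)$ and $\phi(Q')$ contain $B(p,r)$ by Lemma~\ref{cover}. Hence $f\in V$.

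\emph{Targets that separate most of two cubes.} For a cube pair and $n\ge1$, let $U(Q,Q',n)$ be the set of $f\in C(\X,\R^m)$ for which there are compact sets $K\subseteq Q$ and $K'\subseteq Q'$ with
\begin{equation}\label{separate}
\lambda(Q\setminus K)<1/n,\qquad\lambda(Q'\setminus K')<1/n,\qquad f(K)\cap f(K')=\emptyset.
\end{equation}
This set is open because disjoint compact sets are a positive distance apart. To prove density, again fix $g$ and $r>0$. Subdivide $Q$ and $Q'$ into finitely many cubes on each of which $g$ varies by less than $r$. Shrink these slightly to pairwise disjoint closed cubes, whose unions $K\subseteq Q$ and $K'\subseteq Q'$ satisfy the two measure bounds. On each small cube let $f$ be a constant within $2r$ of $g$, using different constants on different cubes. Extending $f-g$ gives $f\in U(Q,Q',n)$ with $\|f-g\|_\X\le2r$.

\emph{The two properties exclude Lipschitz maps with TR.} By Baire's theorem, the intersection of $V$ with all the sets $U(Q,Q',n)$ is a dense $G_\delta$. Let $f$ belong to it, and take $(Q,Q')$ and $\varepsilon$ as in \eqref{overlap}. Suppose $\phi$ is $L$-Lipschitz and has TR. For each $n$, take $K,K'$ as in \eqref{separate}. TR gives $\phi(K)\cap\phi(K')=\emptyset$, so
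\[
\phi(Q)\cap\phi(Q')\subseteq\phi(Q\setminus K)\cup\phi(Q'\setminus K').
\]
The right side has measure at most $2L^m/n$. Since $n$ is arbitrary, the left side is null, and \eqref{overlap} gives $\|\phi-f\|_\X\ge\varepsilon$.

Finally, a composition of locally Lipschitz modules is Lipschitz on the compact set $\X$. Hence $\phi_N$ cannot both have TR and satisfy $e_N<\varepsilon$, and (W) fails. \qed

\section{Target Recoverability on Low-Dimensional Inputs}\label{C}

We prove Theorem~\ref{thin}. The lemma below is the classical dimension count behind Whitney's embedding theorem, in the linear-perturbation form associated with Sauer, Yorke and Casdagli \cite{syc}. Puthawala et al.\ \cite[Theorem~5]{puthawala} proved universality of injective ReLU networks in the same range of dimensions.

\begin{lemma}\label{inject}
Let $\psi:\R^d\to\R^m$ and $H:\R^m\to\R^m$ be locally Lipschitz, with $2d<m$. For almost every $A\in\R^{m\times m}$, the map $z\mapsto H(z)+Az$ is injective on $\psi(\R^d)$.
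\end{lemma}

\noindent\textbf{Proof.} If injectivity fails, then there are $s,t\in\R^d$ and an index $j$ such that $w=\psi(s)-\psi(t)$ has $w_j\ne0$ and the columns of $A$ satisfy
\[
A_j=-\frac1{w_j}\Bigl(H(\psi(s))-H(\psi(t))+\sum_{k\ne j}w_kA_k\Bigr).
\]
For fixed $j$, the set $E_j$ of such matrices is a projection of a $\sigma$-compact set of triples $(A,s,t)$, so it is measurable. Fix the columns $A_k$ with $k\ne j$. The right side is then a locally Lipschitz function of $(s,t)$ on the open set $\{w_j\ne0\}\subseteq\R^{2d}$. Its image has Hausdorff dimension at most $2d<m$, so it is null in $\R^m$. By Fubini's theorem, each $E_j$ is null. \qed

\medskip
Now run the construction of Appendix~\ref{A}, with $\phi_0$ the identity. Immediately after choosing $H_i$, apply Lemma~\ref{inject} to $\phi_{i-1}\circ\psi$ and $H_i$. It provides arbitrarily small matrices $A$ for which $H_i+A\in\cH_i$ is injective on $\phi_{i-1}(\X)$. Take $A$ small enough to preserve the strict bound $\delta/N$ on this compact set, and replace $H_i$ by $H_i+A$ before continuing. Estimate \eqref{key} still holds, and by induction every $\phi_i$ is injective on $\X$. An injective map has TR, so (W) follows. \qed

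\end{document}
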